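# WORST-CASE ERROR EXPONENTS FOR OPTIMIZING CONDITION NUMBERS OVER POLYTOPES AND BOXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the condition number over the positive semidefinite part of a polytope of symmetric $n\times n$ matrices which contains a positive definite matrix but not the origin. Maréchal and Ye approximate this problem by convex programs indexed by a parameter $p\to\infty$. We prove that their scheme either becomes exact or has an error of exact order $p^{-\gamma/(\gamma-1)}$, where $1/\gamma$ is the best exponent in an error bound for the smallest eigenvalue. For polytopes of dimension at most $m\ge1$, with $n\ge3$, the largest value of $\gamma$ is $2^{\min\{m,n-2\}}$. For the entrywise boxes used in covariance calibration, the worst case lies between $2^{n-2\sqrt n-9}$ and $2^{n-2\sqrt n+2}$.

**Key words.** condition numbers, Hölder error bounds, facial reduction, rate of convergence, covariance calibration

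**AMS subject classifications.** 90C22, 90C26, 90C31

## 1. Introduction.

Let $S_n$, $S_n^+$, and $S_n^{++}$ denote the sets of symmetric, positive semidefinite, and positive definite $n\times n$ matrices. This paper is about the problem

$$(\mathscr P)\quad\left|\begin{array}{ll}\text{minimize}&\kappa(A)=\lambda_1(A)/\lambda_n(A)\\ \text{subject to}&A\in\Omega:=P\cap S_n^+ .\end{array}\right.$$

Here $\lambda_1$ and $\lambda_n$ are the largest and smallest eigenvalues, $\kappa=\infty$ at singular matrices, and $P\subset S_n$ is a polytope. Throughout, $P$ is *admissible*: it meets $S_n^{++}$ and does not contain $0$. We write $\bar\kappa$ for the optimal value, $\mathcal S$ for the solution set, and $\delta(A):=\kappa(A)-\bar\kappa$.

*Example* 1.1. To stabilize a Markowitz portfolio, one may replace an estimated covariance matrix $Q$ by the best conditioned matrix in a confidence region; see [5] and [11, Example 1.1]. The regions considered in [11] are convex hulls of finitely many estimates and *boxes*

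$$P=\{A\in S_n\mid |A_{ij}-Q_{ij}|\le\eta\ \text{ for all } i,j\}.$$

Maréchal and Ye [11] showed that the problems

$$(\mathscr P_p)\quad\left|\begin{array}{ll}\text{minimize}&\lambda_1(A)^{p+1}/\lambda_n(A)^p\\ \text{subject to}&A\in\Omega\end{array}\right.$$

are convex, and that their solutions $A_p$ cluster only at points of $\mathcal S$ as $p\to\infty$. They gave no rate. It is easy to see that $\delta(A_p)=O(1/p)$, and we ask how much more can be true for the sets of Example 1.1.

The objective of $(\mathscr P_p)$ equals $\lambda_n\kappa^{p+1}$, so the scheme accepts a worse condition number in exchange for a smaller $\lambda_n$. To measure this exchange, put $\bar s:=\min_{\mathcal S}\lambda_n$. We define the *exponent* $\gamma(P)$ as the infimum of the numbers $\gamma\ge1$ such that, for some $C$,

$$\bar s-\lambda_n(A)\le C\,\delta(A)^{1/\gamma}\qquad\forall A\in\Omega\cap S_n^{++}.\tag{1}$$

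We shall see that, when $\gamma=\gamma(P)>1$, the errors $\delta(A_p)$ and $\bar s-\lambda_n(A_p)$ have exact orders $p^{-\gamma/(\gamma-1)}$ and $p^{-1/(\gamma-1)}$. Our main results are that, for $n\ge3$,

$$\max_{\text{polytopes}}\log_2\gamma(P)=n-2,\qquad n-2\sqrt n-9\le\sup_{\text{boxes}}\log_2\gamma(P)\le n-2\sqrt n+2 .$$

Lu and Pong [10] later reformulated $(\mathscr P)$ as a single convex program, which for polytopes is a semidefinite program. Our examples bear on that approach too, because (1) is a property of the problem itself. They contain feasible matrices with an arbitrarily small gap $\delta$ whose distance to $\mathcal S$ is at least of order $\delta^{1/\gamma}$.

The closest earlier work concerns error bounds for linear matrix inequalities. Sturm [14] proved a Hölder bound with exponent $2^{-d}$, where $d$ is the number of steps of facial reduction [1], and gave a chain of $2\times2$ constraints for which it is attained. Lourenço, Muramatsu, and Tsuchiya [9] and Lourenço [8] showed how to exploit polyhedral constraints in this theory. See [4] for a survey and [12, 13] for recent developments. Sections 2.2 and 3 adapt these ideas, including Sturm's chain, to $(\mathscr P)$.

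Boxes require other arguments, since their constraints involve one entry at a time. For positive semidefinite completion, which shares this feature, Tanigawa [15] found instances requiring $\lfloor(n-1)/3\rfloor$ reduction steps, using the iterated stresses of Connelly and Gortler [2]. A long reduction does not suffice here. If the unknown scale $\lambda_n$ is determined at an early step, the later steps have no effect on (1). We prove that keeping the scale undetermined costs $2\sqrt n+O(1)$ dimensions. To our knowledge, neither this obstruction nor the matching construction has appeared before.

Section 2 collects the tools. Polytopes are treated in section 3 and boxes in section 4. The rates for $(\mathscr P_p)$ are derived in section 5.

## 2. Preliminaries.

The letters $C,C'$ denote positive constants which may depend on $P$ and may change from line to line. Matrices carry the Frobenius inner product.

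### 2.1. Polyhedral and matrix tools.

Hoffman's bound [7] states that the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times its largest violation of the system.

We write $U\circ V$ for the entrywise product and $U[J]$ for the principal submatrix indexed by $J$. We have $\operatorname{rank}(U\circ V)\le\operatorname{rank}U\cdot\operatorname{rank}V$. By Schur's product theorem, $U\circ V\succeq0$ whenever $U,V\succeq0$.

If $\bar\kappa=1$, then $\mathcal S$ is the set of scalar matrices in $P$, and Hoffman's bound gives $\operatorname{dist}(A,\mathcal S)\le C\delta(A)$. In proving upper bounds we may therefore assume that $\bar\kappa>1$. Since $P$ is bounded, we may also assume that $\delta(A)\le1$.

### 2.2. Facial reduction tools.

For $z=(A,s)\in S_n\times\mathbb R$, let

$$X(z):=A-sI,\qquad Y(z):=\bar\kappa sI-A,\qquad Z:=\{z\in P\times\mathbb R\mid X(z)\succeq0,\ Y(z)\succeq0\}.$$

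Since $\bar\kappa>1$ and $0\notin P$, we have $s>0$ on $Z$. Hence $Z=\{z_A\mid A\in\mathcal S\}$, where $z_A:=(A,\lambda_n(A))$.

We define subspaces $E_k,F_k\subset\mathbb R^n$ recursively, starting from $E_0=F_0=\{0\}$. Consider the polyhedron

$$Z_k:=\{z\in P\times\mathbb R\mid X(z)E_k=0,\ Y(z)F_k=0\}.$$

A *certificate of level $k$* is a pair $U,W\succeq0$ such that $\langle U,X(z)\rangle+\langle W,Y(z)\rangle\le0$ on $Z_k$. Sums of certificates are certificates, so there is one, $(U_k,W_k)$, whose two ranges contain the corresponding ranges of every other. Let $E_{k+1}$ and $F_{k+1}$ be the ranges of $U_k$ and $W_k$.

The orthogonal projectors onto $E_k$ and $F_k$ form a certificate, so the subspaces increase with $k$. By induction $Z\subset Z_k$. Thus $E_k$ and $F_k$ lie in distinct eigenspaces of any solution, and $E_k\perp F_k$. Put $n_k:=\dim E_k+\dim F_k$, and let $N$ be the first index with $n_{N+1}=n_N$.

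LEMMA 2.1. *For $A\in\Omega$ with $\delta=\delta(A)\le1$, the following hold.*

(i) $\operatorname{dist}(z_A,Z_{k+1})\le C(\operatorname{dist}(z_A,Z_k)+\delta)^{1/2}$. *Consequently,* $\operatorname{dist}(z_A,Z_k)\le C\delta^{1/2^k}$.

(ii) $\operatorname{dist}(z_A,Z)\le C(\operatorname{dist}(z_A,Z_N)+\delta)$.

*Moreover, $E_1$ and $F_1$ are nonzero, so that $n_k\ge k+1$ for $1\le k\le N$.*

*Proof.* Let $\varepsilon_k:=\operatorname{dist}(z_A,Z_k)+\delta$. The matrices $X=X(z_A)$ and $Y'=Y(z_A)+\delta\lambda_n(A)I$ are positive semidefinite and bounded, and $\langle U_k,X\rangle+\langle W_k,Y'\rangle\le C\varepsilon_k$. We have $\|XU_k^{1/2}\|^2\le\lambda_1(X)\langle U_k,X\rangle$, and similarly for $Y'$. Hence $X(z_A)U_k$ and $Y(z_A)W_k$ are $O(\varepsilon_k^{1/2})$. Hoffman's bound and $z_A\in Z_0$ give (i).

There is $z^\circ\in Z_N$ such that $X(z^\circ)$ is positive definite on $E_N^\perp$ and $Y(z^\circ)$ is positive definite on $F_N^\perp$. Otherwise, separation from the open cone of positive definite pairs would give a nonzero certificate of level $N$ with ranges in $E_N^\perp$ and $F_N^\perp$, contrary to the choice of $N$. Let $z'$ be the projection of $z_A$ onto $Z_N$. Then $X(z'),Y(z')\succeq-C\varepsilon_NI$, so $(z'+C'\varepsilon_Nz^\circ)/(1+C'\varepsilon_N)\in Z$ for a suitable $C'$. This proves (ii).

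If $N=0$, the point $z^\circ$ would give a condition number below $\bar\kappa$. Thus $(U_0,W_0)\ne0$. Since $s$ is free on $Z_0$, we have $\operatorname{tr}U_0=\bar\kappa\operatorname{tr}W_0$, and both matrices are nonzero. ∎

## 3. The exponent of a polytope.

THEOREM 3.1. *Let $n\ge3$, $m\ge1$, and $d=\min\{m,n-2\}$. Every admissible polytope $P\subset S_n$ of dimension at most $m$ satisfies*

$$\operatorname{dist}(A,\mathcal S)\le C\delta(A)^{1/2^d}\qquad\forall A\in\Omega\cap S_n^{++},$$

*and hence $\gamma(P)\le2^d$. There is a $d$-dimensional simplex $P\subset S_n^{++}$ with $\gamma(P)=2^d$.*

*Proof.* We first prove the bound with $n-2$ in place of $d$. If $N\le n-2$, it follows from Lemma 2.1. Otherwise $n_k\ge n-1$ for $k=n-2$, so a fixed orthonormal basis diagonalizes $X(z)$ and $Y(z)$ for all $z\in Z_k$. Then $Z$ is cut out of $Z_k$ by the linear inequalities stating that the diagonal entries in this basis are nonnegative. The point $z_A$ violates these by $O(\delta)$. Hoffman's bound gives $\operatorname{dist}(z_A,Z)\le C(\operatorname{dist}(z_A,Z_k)+\delta)$, as required.

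Next we prove the bound with $m$ in place of $d$. Let $P_k$ be the projection of $Z_k$ onto $S_n$, and fix a unit vector $e\in E_1$. For $k\ge1$, the set $Z_k$ is the graph of $A\mapsto\langle e,Ae\rangle$ over $P_k$, and $P_k$ is the intersection of $P$ with a linear subspace. Hence, for each $k\ge0$, either $P_{k+1}=P_k$ or the dimension drops.

If $P_{k+1}=P_k$ with $k\ge1$, then $Z_{k+1}=Z_k$. If $P_1=P_0$, every $A\in P$ has the eigenvalues $s=\langle e,Ae\rangle$ and $\bar\kappa s$. Then $\lambda_n(A)\le s\le\lambda_1(A)/\bar\kappa$, and $\operatorname{dist}(z_A,Z_1)\le C\delta$. The square root in Lemma 2.1(i) is therefore needed at most $m$ times. This proves the error bound, and (1) follows because $\lambda_n$ is Lipschitz.

For the example, let $\bar A=\operatorname{diag}(1,\dots,1,2,\dots,2,3)$, with $d$ ones. Put $a_0=0$, and let $P$ consist of the matrices

$$A=(1-a_d)\bar A+\sum_{k=1}^d\Big(a_{k-1}e_ke_k^\top+a_k\big(e_ke_{d+1}^\top+e_{d+1}e_k^\top\big)\Big)$$

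with $a_k\ge0$ and $\sum a_k\le1/10$. They are positive definite. Since $A_{nn}=3A_{11}$, we have $\kappa(A)\ge3$. Equality requires $A-(1-a_d)I\succeq0$, which forces $a_1=0$, then $a_2=0$, and so on. Thus $\mathcal S=\{\bar A\}$ and $\bar s=1$.

Now take $a_d=\tau$ small and $a_{k-1}=2d\,a_k^2$ for $2\le k\le d$. The matrix $A-(1-\tau)I+2d\,a_1^2e_1e_1^\top$ is the sum of a nonnegative diagonal matrix and the positive semidefinite blocks

$$\begin{pmatrix}2d\,a_k^2&a_k\\a_k&1/(2d)\end{pmatrix}$$

on the coordinates $k,d+1$. Hence $1-\tau-2d\,a_1^2\le\lambda_n(A)\le1-\tau$, while $\lambda_1(A)=3(1-\tau)$. So $\bar s-\lambda_n(A)\ge\tau$ and $\delta(A)=O(\tau^{2^d})$. ∎

## 4. The exponent of a box.

### 4.1. Upper bound.

We use two properties of a box. Any two maximizers of $\langle G,\cdot\rangle$ agree wherever $G_{ij}\neq0$, and the set of maximizers depends only on the signs of the entries of $G$. The count of ranks of entrywise products below is in the spirit of Haemers' bound on Shannon capacity [6].

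PROPOSITION 4.1. *Let $P$ be an admissible box with $\bar\kappa>1$, and let $1\le k\le N$. If the coordinate $s$ is not constant on $Z_k$, then $k\le(\sqrt n-1)^2$.*

*Proof.* Choose $\bar z=(\bar A,\bar s)\in Z$ and $z'=(A',s')\in Z_k$ with $s'\ne\bar s$. Put

$$D:=\frac{A'-\bar A}{s'-\bar s},\qquad M:=\bar A-\bar sD .$$

Then $D$ acts as $1$ on $E_k$ and as $\bar\kappa$ on $F_k$, and $M$ vanishes on $E_k+F_k$. Let $I_j$ be the union of the supports of the vectors in $E_j+F_j$. With $\nu:=|I_k|$ and $r:=\nu-n_k$, we have $\operatorname{rank}M[I_k]\le r$.

Fix $0\le j<k$, and put $J:=I_{j+1}\setminus I_j$ and $\rho:=n_{j+1}-n_j\ge1$. We claim that

$$|J|\le(\rho-1)(r+1).\tag{2}$$

We may assume that $J\neq\emptyset$. Write $U=U_j$ and $W=W_j$.

*Step* 1: *a diagonal identity.* By linear programming duality, there are matrices $U'$ and $W'$ such that

$$L(z):=\langle U+U',X(z)\rangle+\langle W+W',Y(z)\rangle\le0\qquad\forall z\in P\times\mathbb R .$$

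Here $U'$ is a sum of matrices $eg^\top+ge^\top$ with $e\in E_j$ and $g\in\mathbb R^n$, and $W'$ is a similar sum with $e\in F_j$. The coefficient of $s$ in $L$ must vanish, so $L(A,s)=\langle G,A\rangle$ with $G=U+U'-W-W'$.

Since $L(\bar z)=L(z')=0$, both $\bar A$ and $A'$ maximize $\langle G,\cdot\rangle$ on $P$. Therefore $G\circ D=0$, and $GD$ has zero diagonal. The vectors of $E_j$ and of $F_j$ vanish on $J$, and $D$ acts on them by scalars. So $(U'D)_{ii}=(W'D)_{ii}=0$ for $i\in J$. Also $UD=U$ and $WD=\bar\kappa W$. Since $U_{ii}+W_{ii}>0$ on $I_{j+1}$, we obtain

$$U_{ii}=\bar\kappa W_{ii}>0\qquad\forall i\in J.\tag{3}$$

The ranks of $U[J]$ and $W[J]$ are the dimensions of the coordinate projections of $E_{j+1}$ and $F_{j+1}$ onto $\mathbb R^J$. Their sum is thus at most $\rho$. By (3) both are positive, so each is at most $\rho-1$.

*Step* 2: *a matrix of small rank.* The matrix $B:=\big(U\circ X(\bar z)+W\circ Y(\bar z)\big)[J]$ is positive semidefinite. Using (3), $G[J]=(U-W)[J]$, and $G\circ D=0$, we find

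$$B=(G\circ\bar A)[J]=(U-W)[J]\circ M[J].$$

Split $M[J]=M_+-M_-$ into its positive and negative parts. Then $0\preceq B\preceq U[J]\circ M_++W[J]\circ M_-$, whence $\operatorname{rank}B\le(\rho-1)r$.

*Step* 3: *its kernel is small.* Let $x\in\ker B$, extended by zero outside $J$, and let $\Lambda=\operatorname{diag}(x)$. We have

$$0=\langle x,Bx\rangle=\langle\Lambda U\Lambda,X(\bar z)\rangle+\langle\Lambda W\Lambda,Y(\bar z)\rangle,$$

so $X(\bar z)\Lambda U=Y(\bar z)\Lambda W=0$. Choose $\varepsilon>0$ such that $T=I+\varepsilon\Lambda$ has positive diagonal. Let $L_T$ be obtained from $L$ by replacing $U,U',W,W'$ with $TUT,TU'T,TWT,TW'T$.

Since $T$ fixes $E_j+F_j$ pointwise, $TU'T$ and $TW'T$ have the same form as $U'$ and $W'$. It follows that $L_T(\bar z)=0$. The coefficient of $s$ in $L_T$ is $\sum_{i\in J}(T_{ii}^2-1)(\bar\kappa W_{ii}-U_{ii})$, which is zero by (3). Finally, $TGT$ has the same signs as $G$, so $\bar A$ maximizes $\langle TGT,\cdot\rangle$ on $P$. Hence $L_T\le0$ on $P\times\mathbb R$, and $(TUT,TWT)$ is a certificate of level $j$.

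By the maximality of $E_{j+1}$, we get $\Lambda E_{j+1}\subset E_{j+1}$. By (3), some $u\in E_{j+1}$ has no zero coordinate in $J$. The map $x\mapsto x\circ u$ then embeds $\ker B$ in the projection of $E_{j+1}$ onto $\mathbb R^J$. So $\dim\ker B\le\rho-1$, and (2) follows from Step 2.

Summing (2) over $j$ gives $\nu\le(n_k-k)(r+1)$. The two factors add up to $\nu-k+1$, so $\nu-k+1\ge2\sqrt\nu$. Thus $k\le(\sqrt\nu-1)^2\le(\sqrt n-1)^2$. ∎

THEOREM 4.1. *Let $P\subset S_n$ be an admissible box and $k=\lfloor n-2\sqrt n\rfloor+2$. Then*

$$\operatorname{dist}\big(\lambda_n(A),\lambda_n(\mathcal S)\big)\le C\delta(A)^{1/2^k}\qquad\forall A\in\Omega\cap S_n^{++}.$$

*In particular, $\gamma(P)\le2^{n-2\sqrt n+2}$.*

*Proof.* If $N<k$, apply Lemma 2.1(i) and (ii). Otherwise, since $k>(\sqrt n-1)^2$, Proposition 4.1 shows that $s=\bar s$ on $Z_k$, and Lemma 2.1(i) applies. ∎

### 4.2. Lower bound.

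The preceding proof indicates what an example needs: an optimality certificate, and a matrix $D$ with disjoint support along which the scale can move. We first construct such a pair on a pentagon in which one vertex is replaced by a clique.

LEMMA 4.1. *For each $m\ge2$ there are $\mu\in(1,5)$, a unit vector $u\in\mathbb R^{m+4}$, a matrix $R\in S_{m+4}^+$ of trace $1$, and $\Delta\in S_{m+4}$ such that:*

(i) *$\Delta$ has zero diagonal, and $\Delta_{cc'}=-1$ for distinct $c,c'\le m$;*

(ii) *$\Delta u=\mu u$ and $\Delta R=R$;*

(iii) *$e_c-e_{c'}\in\operatorname{range}R$ for $c,c'\le m$;*

(iv) *$V_0:=uu^\top-\mu R$ has negative diagonal, and $V_0\circ\Delta=0$.*

*Proof.* For $\mu\ge1$, define $\rho>0$ and $\theta,\varphi\in[0,\pi/2)$ by

$$\rho^2=\frac{\mu+m-1}{m\mu},\qquad\cos\theta=\frac1\mu,\qquad\cos\varphi=\frac1{\mu\rho}.$$

Both angles vanish at $\mu=1$. At $\mu=5$ we have $\theta>78^\circ$ and $\varphi\ge\arccos5^{-1/2}>63^\circ$. We can therefore fix $\mu\in(1,5)$ with $2\varphi+3\theta=2\pi$. In $\mathbb R^2\times\mathbb R^m$, consider the unit vectors

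$$y_c=\Big(\rho,\,0,\,\sqrt{1-1/\mu}\,\big(e_c-\tfrac1m\mathbf 1\big)\Big),\qquad y_{m+1+j}=\big(\cos(\varphi+j\theta),\,\sin(\varphi+j\theta),\,0\big),$$

for $1\le c\le m$ and $0\le j\le3$. With $\alpha=(\mu+m-1)/2$, define symmetric weights by

$$\omega_{cc'}=-1,\qquad\omega_{c,m+1}=\omega_{c,m+4}=\alpha,\qquad\omega_{i,i+1}=\frac{m\alpha\rho\sin\varphi}{\sin\theta},$$

for distinct $c,c'\le m$ and $m<i<m+4$. All other weights are zero. Whenever $\omega_{ij}\ne0$, we have $\langle y_i,y_j\rangle=1/\mu$.

Each sum $\sum_j\omega_{ij}y_j$ is parallel to $y_i$. For $i\le m$ this follows from $2\alpha\cos\varphi=m\rho$. For $i=m+1$ and $i=m+4$ it follows from the choice of $\omega_{i,i+1}$, and for the other two indices it follows from symmetry. Taking the inner product with $y_i$ gives

$$\sum_j\omega_{ij}y_j=u_i^2y_i,\qquad\text{where }u_i:=\Big(\frac1\mu\sum_j\omega_{ij}\Big)^{1/2}>0 .$$

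Note that $u_c=1$ for $c\le m$. Put $\Delta_{ij}=\omega_{ij}/(u_iu_j)$ and $R_{ij}=u_iu_j\langle y_i,y_j\rangle$. Then (i), (ii), and (iv) hold. The range of $R$ consists of the vectors $(u_i\langle y_i,g\rangle)_i$, and $g=(0,0,e_c-e_{c'})$ gives (iii). Finally, divide $u$ by $\|u\|$ and $R$ by $\|u\|^2=\operatorname{tr}R$. ∎

We now replace each vertex of the clique by a partition of $\mathbb Z_q=\mathbb Z/q\mathbb Z$. Fix a positive multiple $q$ of $4$ and integers $m\ge4$ and $d$ such that

$$1\le d\le(m-3)(q-2),\qquad\text{and let}\quad n=d+m+q+5 .\tag{4}$$

*Coordinates.* For $k\in\mathbb Z$, let $T_k:=\{x\in\mathbb Z_q\mid x\equiv k+1\text{ or }k+2 \pmod 4\}$. Split $\{1,\dots,d\}$ into $m-3$ intervals, possibly empty, of at most $q-2$ integers each. We use the following $m$ partitions:

- $\Pi_1$ is the partition into singletons.
- $\Pi_2=\{T_0,T_2\}$ and $\Pi_3=\{T_1,T_3\}$.
- Each interval gives one further partition. Its blocks are the singletons $\{k\bmod q\}$, for $k$ in the interval, and the complement of their union.

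A *cell* $i$ is a block $B_i$ labeled by the index of its partition. There are $q+4+d+(m-3)=n-4$ cells. We index the coordinates of $\mathbb R^n$ by the cells and by four *extra* indices.

For a cell $i$, put $v_i:=|B_i|^{1/2}e_i$. Three families of these vectors receive names:

- $b_x$ is the vector of the cell $\{x\}$ of $\Pi_1$.
- $t_k$ is the vector of the cell $T_k$ of $\Pi_2$ or $\Pi_3$.
- $h_k$ is the vector of the singleton cell created by $k\in\{1,\dots,d\}$. We also set $h_0:=b_0$.

For $H\in S_n$ we write $H(v,w)=\langle v,Hw\rangle$, so that $H(v_i,v_j)$ is a positive multiple of $H_{ij}$.

Let $f_c:=\sum_{i\in\Pi_c}v_i$. Let $\Phi\colon\mathbb R^{m+4}\to\mathbb R^n$ be the isometry sending $e_c$ to $f_c/\sqrt q$ for $c\le m$, and the last four basis vectors to the extra ones. Let $\chi\colon\mathbb R^n\to\mathbb R^{\mathbb Z_q}$ be the linear map sending $v_i$ to the indicator $\mathbf 1_{B_i}$ and the extra basis vectors to $0$. With the data of Lemma 4.1, put

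$$V:=\Phi V_0\Phi^\top,\qquad\hat u:=\Phi u,\qquad K:=\Phi(\operatorname{range}R)+K_0,$$

where $K_0$ is the set of vectors in $\ker\chi$ supported on cells. For cells $i,j$, the entry $V_{ij}$ is negative if they belong to the same partition, and zero otherwise.

*The matrix $D$.* Let $D$ agree with $\Phi\Delta\Phi^\top$ in all entries involving an extra index, and with $I-\chi^\top\chi$ on pairs of cells. Thus, for cells,

$$D_{ii}=0,\qquad D(v_i,v_j)=-|B_i\cap B_j|\quad(i\neq j).$$

We claim that

$$V\circ D=0,\qquad D\hat u=\mu\hat u,\qquad Dw=w\quad\forall w\in K.\tag{5}$$

The first identity follows from Lemma 4.1(iv) and the disjointness of the blocks of a partition. Next, $(I-\chi^\top\chi)f_c=-\sum_{c'\ne c}f_{c'}$, so $D\Phi=\Phi\Delta$. This gives the second identity, and the third on $\Phi(\operatorname{range}R)$.

If $w\in K_0$, then $Dw$ and $w$ agree on cells. Moreover, $\sum_c\langle f_c,w\rangle=\langle\mathbf 1,\chi w\rangle=0$, so $\Phi^\top w\in\operatorname{range}R$ by Lemma 4.1(iii). Hence $\Delta\Phi^\top w=\Phi^\top w$, and the extra coordinates of $Dw$ vanish. This proves (5). In particular, $\hat u\perp K$.

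*The box.* Let $K':=(K+\mathbb R\hat u)^\perp$. Let $\bar A$ act as $1$ on $K$, as $\mu$ on $\hat u$, and as $(1+\mu)/2$ on $K'$. We call the following pairs of cells *links*, identifying cells with their vectors:

(a) $(t_k,b_x)$, for all $k$ and $x\notin T_k$;

(b) $(h_k,t_k)$, $(h_k,h_{k-1})$, and $(h_k,b_x)$, for $1\le k\le d$ and $x\notin T_k\cup\{k-1,k\}$;

(c) $(h_d,t_{d-1})$.

In (a) and (b) the two blocks are disjoint, so $D$ vanishes there. In (c) we have $D(h_d,t_{d-1})=-1$.

Define $\Sigma\in S_n$ by $\Sigma_{ij}=-1$ on links and $\Sigma_{ij}=\operatorname{sign}V_{ij}$ elsewhere. Since $V\le0$ on links, $\Sigma$ has the sign of $V$ wherever $V\neq0$. Let $P$ be the box with center $\bar A+\eta\Sigma$ and radius $\eta$, where $\eta>0$ is so small that $P\subset S_n^{++}$. Every $A\in P$ satisfies

$$\Sigma_{ij}(A-\bar A)_{ij}\ge0\qquad\forall i,j.\tag{6}$$

Conversely, every $A$ sufficiently close to $\bar A$ which satisfies (6) lies in $P$.

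LEMMA 4.2. *For this box, $\bar\kappa=\mu$ and $\bar s=1$.*

*Proof.* By (6), $\langle V,A\rangle\ge\langle V,\bar A\rangle=0$ on $P$. Hence

$$\lambda_1(A)\ge\langle\hat u,A\hat u\rangle\ge\mu\langle\Phi R\Phi^\top,A\rangle\ge\mu\lambda_n(A).$$

So $\bar\kappa=\mu$, and $\bar A$ is optimal.

Let $A$ be any solution, with $\lambda_n(A)=1-\sigma$. We must show that $\sigma\le0$. Equality holds throughout the last display. Therefore $A=\bar A$ on the support of $V$, and $X:=A-(1-\sigma)I\succeq0$ vanishes on $\Phi(\operatorname{range}R)$.

Put $H:=A-\bar A+\sigma D$. By (5), $Hw=Xw$ for $w\in K$. Consequently,

$$w\in K,\quad H(w,w)\le0\quad\Longrightarrow\quad Hw=0.\tag{7}$$

The matrix $H$ vanishes on pairs of cells of the same partition, including the diagonal, and is nonpositive on the links (a) and (b). Also $Hf_c=Hf_1$ for all $c$, by Lemma 4.1(iii). For a cell $i$ of $\Pi_c$, it follows that

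$$\sum_xH(v_i,b_x)=H(v_i,f_c)=0 .$$

Consider the vectors $g_k:=t_k-\sum_{x\in T_k}b_x$ and $w_k:=h_k-b_k$ of $K_0$. We have

$$H(g_k,g_k)=-2\sum_{x\in T_k}H(t_k,b_x)=2\sum_{x\notin T_k}H(t_k,b_x)\le0,$$

so $Hg_k=0$ by (7). Next, $w_0=0$. If $1\le k\le d$ and $Hw_{k-1}=0$, then

$$\tfrac12H(w_k,w_k)=\sum_{x\ne k}H(h_k,b_x)=H(h_k,t_k)+H(h_k,h_{k-1})+\sum_{x\notin T_k\cup\{k-1,k\}}H(h_k,b_x)\le0,$$

so $Hw_k=0$. By induction $Hw_d=0$, and therefore $H(h_d,t_{d-1})=\sum_{x\in T_{d-1}}H(b_d,b_x)=0$. The link (c) now gives $\sigma=(A-\bar A)(h_d,t_{d-1})\le0$. ∎

The next lemma shows that each step of this induction loses a square root.

LEMMA 4.3. *For every small $\tau>0$ there is $A\in P$ with $\lambda_n(A)\le1-\tau$ and $\delta(A)=O(\tau^{2^d})$.*

*Proof.* Let $\Theta>0$ be a constant to be chosen below. Put

$$a_{d+1}=\tau,\qquad a_k=\Theta a_{k+1}^2\quad(2\le k\le d),\qquad a_1=0 .$$

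Let $r_{-1}=r_0=0$ and $r_k=a_{k+1}+r_{k-2}$. For $1\le k\le d$, define a function on $\mathbb Z_q$ by

$$\ell_k:=-r_{k-2}\mathbf 1_{\{k-2\}}+a_k\mathbf 1_{\{k-1\}}-a_k\mathbf 1_{\{k\}}-a_{k+1}\mathbf 1_{\{k+1\}}+r_k\mathbf 1_{\{k+2\}} .$$

It vanishes outside $T_k\cup\{k-1,k\}$, and its sums over $T_k$ and over $\mathbb Z_q$ are both zero. Moreover,

$$\ell_k(k)=-a_k,\qquad\ell_k(l)+\ell_l(k)=0\quad\text{if }0<|k-l|\le q-3.\tag{8}$$

Indeed, in this range a congruence $l\equiv k+j\pmod q$ with $|j|\le2$ is an equality.

The four extra basis vectors, the $b_x$, the $f_c-f_1$ with $c\ge2$, and $g_0,g_1,w_1,\dots,w_d$ span $\mathbb R^n$. There are $n$ of them, so they form a basis. Let $\xi_k(y)$ be the coordinate of $y$ along $w_k$. Then $\xi_k(h_k)=1$, and $\xi_k$ vanishes on the other $h_l$, on all $b_x$ and $t_j$, and on $\operatorname{range}\Phi$. Define $H\in S_n$ by its quadratic form

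$$H(y,y):=2\sum_{k=1}^d\Big(a_k\,\xi_k(y)^2+\xi_k(y)\langle\ell_k,\chi y\rangle\Big),$$

and set $\sigma:=a_d+a_{d+1}$ and $A:=\bar A-\sigma D+H$.

*Feasibility.* The map $\chi$ sends $\operatorname{range}\Phi$ to constant functions, so $H\Phi=0$. In particular, all entries of $H$ involving an extra index vanish. Also $H$ vanishes on pairs drawn from the $b_x$ and $t_j$, and for $1\le k\le d$,

$$H(h_k,b_x)=\ell_k(x),\qquad H(h_k,t_j)=\sum_{x\in T_j}\ell_k(x).$$

By (8), $H(h_k,h_l)=0$ for $k,l\ge1$ with $|k-l|\le q-3$. In addition, $H(h_1,h_0)=a_1=0$.

In the partition $\Pi_c$ of an interval, the vector of the complementary cell is $f_c$ minus the sum of the corresponding $h_k$. Hence $H$ vanishes within every partition, and so on the whole support of $V$. The formulas above show that it also vanishes on the links (a) and (b), and that $H(h_d,t_{d-1})=-\sigma$. Therefore $A-\bar A$ vanishes on the support of $\Sigma$, and $A\in P$ for small $\tau$.

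*Eigenvalues.* By (5) and $H\Phi=0$, the matrix $A$ acts as $\mu(1-\sigma)$ on $\hat u$ and as $1-\sigma$ on $\Phi(\operatorname{range}R)$. The largest eigenvalue of $\bar A$ is simple. Hence, for small $\tau$,

$$\lambda_1(A)=\mu(1-\sigma),\qquad\lambda_n(A)\le1-\sigma\le1-\tau .$$

Let $y'$ denote the orthogonal projection of $y$ onto $K'$. For small $\tau$ the $a_k$ increase with $k$, and the functional $\langle\ell_k,\chi\,\cdot\rangle$ vanishes on $K+\mathbb R\hat u$. Thus

$$|\langle\ell_k,\chi y\rangle|\le C_0a_{k+1}\|y'\|,$$

with $C_0>0$ independent of $\Theta$ and $\tau$. Put $\beta=(\mu-1)/4$ and choose $\Theta=dC_0^2/(2\beta)$. Then

$$2\,|\xi_k(y)\langle\ell_k,\chi y\rangle|\le\frac\beta d\|y'\|^2+2\Theta a_{k+1}^2\xi_k(y)^2 .$$

Both $\bar A$ and $D$ preserve $K$, $\mathbb R\hat u$, and $K'$. For small $\tau$ we conclude that

$$\begin{aligned}A(y,y)-(1-\sigma)\|y\|^2&\ge\beta\|y'\|^2+H(y,y)\\&\ge2\sum_{k=1}^d(a_k-\Theta a_{k+1}^2)\,\xi_k(y)^2=-2\Theta a_2^2\,\xi_1(y)^2 .\end{aligned}$$

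Thus $\lambda_n(A)\ge1-\sigma-O(a_2^2)$, and $\delta(A)=O(a_2^2)=O(\tau^{2^d})$. ∎

THEOREM 4.2. *For every $n\ge18$ there is a box $P\subset S_n^{++}$ with $\bar\kappa<5$ and $\gamma(P)\ge2^{n-2\sqrt n-9}$.*

For $n<18$ the right-hand side is less than $1$, so every admissible box satisfies the inequality.

*Proof.* By Lemmas 4.2 and 4.3, any parameters satisfying (4) give $\gamma(P)\ge2^d$. Choose $j\equiv3\pmod4$ with $|j-\sqrt n|\le2$, and set

$$q=j+1,\qquad m=3+\Big\lceil\frac{n-9-j}{j}\Big\rceil,\qquad d=n-m-q-5 .$$

Then $m\ge4$ and $d=(n-9-j)-(m-3)\le(m-3)(q-2)$. Since $j+n/j\le2\sqrt n+4/j$, we have

$$d>n-9-j-\frac{n-9}{j}>n-2\sqrt n-9>0 .$$

So (4) holds, and the bound follows. ∎

## 5. Rate of convergence of approximate solutions.

We write $f\asymp g$ when $f/g$ eventually stays between two positive constants. We shall use the fact that a positive semialgebraic function on an interval $(0,\varepsilon)$ is asymptotic at $0$ to $c\sigma^\alpha$, for some $c>0$ and some rational $\alpha$ (see [3]).

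THEOREM 5.1. *Let $P$ be an admissible polytope, let $\gamma=\gamma(P)$, and let $A_p$ be any solution of $(\mathscr P_p)$. If $\gamma=1$, then $A_p\in\mathcal S$ for all large $p$. If $\gamma>1$, then, as $p\to\infty$,*

$$\kappa(A_p)-\bar\kappa\asymp p^{-\gamma/(\gamma-1)},\qquad\bar s-\lambda_n(A_p)\asymp p^{-1/(\gamma-1)} .$$

*Proof.* For $0<\sigma<\bar s$, let

$$\psi(\sigma):=\inf\{\delta(A)\mid A\in\Omega,\ \lambda_n(A)\le\bar s-\sigma\}.$$

By compactness, the infimum is attained when it is finite. The function $\psi$ is positive and nondecreasing, and (1) says that $\psi(\sigma)\ge(\sigma/C)^\gamma$. If $\psi(0+)>0$, this holds with exponent $1$. Otherwise $\psi$ is finite and semialgebraic near $0$, so $\psi(\sigma)\sim c\sigma^\alpha$ and $\gamma=\max\{1,\alpha\}$. In all cases (1) holds with $\gamma=\gamma(P)$, and $\psi(\sigma)\asymp\sigma^\gamma$ if $\gamma>1$.

Put $\delta_p=\delta(A_p)$ and $\sigma_p=\bar s-\lambda_n(A_p)$. The objective of $(\mathscr P_p)$ is $\lambda_1\kappa^p$, and $\lambda_1$ is bounded away from zero on $\Omega$. Comparison with a point of $\mathcal S$ gives $\delta_p=O(1/p)$. In particular, $\lambda_n(A_p)$ stays away from zero.

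The matrix $A_p$ also minimizes

$$\Psi_p(A):=\log\frac{\lambda_n(A)}{\bar s}+(p+1)\log\Big(1+\frac{\delta(A)}{\bar\kappa}\Big),$$

which vanishes at some point of $\mathcal S$. From $\Psi_p(A_p)\le0$ and (1), we obtain

$$p\,\delta_p\le C\sigma_p\le C'\delta_p^{1/\gamma}.$$

If $\gamma=1$, this forces $\delta_p=0$ for large $p$. If $\gamma>1$, it gives both upper bounds.

For the lower bounds, let $\sigma=\varepsilon p^{-1/(\gamma-1)}$ and let $A$ attain $\psi(\sigma)$. For a small fixed $\varepsilon>0$ and large $p$,

$$\log\Big(1-\frac{\sigma_p}{\bar s}\Big)\le\Psi_p(A_p)\le\Psi_p(A)\le-\frac\sigma{\bar s}+Cp\sigma^\gamma\le-\frac{\sigma}{2\bar s}.$$

Hence $\sigma_p\ge\sigma/4$ for large $p$, and $\delta_p\ge(\sigma_p/C)^\gamma$ by (1). ∎

Since $\operatorname{dist}(A_p,\mathcal S)\ge\bar s-\lambda_n(A_p)$, Theorems 3.1, 4.1, 4.2, and 5.1 yield the following.

COROLLARY 5.1. (i) *Let $n\ge3$ and $\Gamma=2^{n-2}$. For every admissible polytope in $S_n$,*

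$$\delta(A_p)=O\big(p^{-1-1/(\Gamma-1)}\big),\qquad\operatorname{dist}(A_p,\mathcal S)=O\big(p^{-1/(\Gamma-1)}\big),$$

*and some simplex attains both orders.*

(ii) *For admissible boxes and $n\ge2$, the first estimate holds with $\Gamma=2^{n-2\sqrt n+2}$.*

(iii) *For $n\ge18$ and $\Gamma=2^{n-2\sqrt n-9}$, there are a box in $S_n^{++}$ and $c>0$ such that, for all large $p$,*

$$\delta(A_p)\ge c\,p^{-1-1/(\Gamma-1)},\qquad\operatorname{dist}(A_p,\mathcal S)\ge c\,p^{-1/(\Gamma-1)} .$$

## 6. Conclusion.

The convergence of the Maréchal–Ye scheme on an admissible polytope is governed by the single number $\gamma(P)$. We have determined its worst case exactly for general polytopes with $n\ge3$, and within the factor $2^{11}$ for boxes. Even for boxes with $\bar\kappa<5$, there is no $\varepsilon>0$ for which $\delta(A_p)=O(p^{-1-\varepsilon})$ or $\operatorname{dist}(A_p,\mathcal S)=O(p^{-\varepsilon})$ holds in all dimensions.

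The saving of $2\sqrt n$ in Theorem 4.1 is proved for the smallest eigenvalue, which is the quantity that decides the rate of $\kappa(A_p)$. For the distance of the whole matrix to $\mathcal S$, our results place the worst exponent over boxes between $2^{n-2\sqrt n-9}$ and $2^{n-2}$, and we leave its exact order open.

## REFERENCES

[1] J.M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[2] R. Connelly and S.J. Gortler, *Iterative universal rigidity*, Discrete Comput. Geom., 53 (2015), pp. 847–877.

[3] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[4] D. Drusvyatskiy and H. Wolkowicz, *The many faces of degeneracy in conic optimization*, Found. Trends Optim., 3 (2017), pp. 77–170.

[5] V. Guigues, *Sensitivity analysis and calibration of the covariance matrix for stable portfolio selection*, Comput. Optim. Appl., 48 (2011), pp. 553–579.

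[6] W. Haemers, *On some problems of Lovász concerning the Shannon capacity of a graph*, IEEE Trans. Inform. Theory, 25 (1979), pp. 231–232.

[7] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[8] B.F. Lourenço, *Amenable cones: Error bounds without constraint qualifications*, Math. Program., 186 (2021), pp. 1–48.

[9] B.F. Lourenço, M. Muramatsu, and T. Tsuchiya, *Facial reduction and partial polyhedrality*, SIAM J. Optim., 28 (2018), pp. 2304–2326.

[10] Z. Lu and T.K. Pong, *Minimizing condition number via convex programming*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1193–1211.

[11] P. Maréchal and J.J. Ye, *Optimizing condition numbers*, SIAM J. Optim., 20 (2009), pp. 935–947.

[12] M. Nishijima, G. Li, and B.F. Lourenço, *Radial-type error bounds for semidefinite feasibility problems without strict feasibility: Qualitative estimates and asymptotic tightness*, preprint, arXiv:2608.09013, 2026.

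[13] G. Pataki, *Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors*, preprint, arXiv:2607.12942, 2026.

[14] J.F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[15] S. Tanigawa, *Singularity degree of the positive semidefinite matrix completion problem*, SIAM J. Optim., 27 (2017), pp. 986–1009.
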